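# Sharp Measurement Thresholds for Sparse and Low-Rank Matrix Reconstruction via Nonseparable Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen proposed to reconstruct a simultaneously sparse and low-rank matrix by minimizing a cost with two nonseparable log-determinant penalties. The existing guarantee requires more measurements than nonzero entries, a range in which sparsity alone already identifies the matrix. This paper determines what the cost achieves with fewer. For an $n\times m$ matrix of fixed rank $r$, spread over a small submatrix with many more than $n$ entries, the zero-noise limit of the global minimizers has a sharp transition at $\max\{rn,\ r(m+n/2),\ (r-1)(n+m)\}$ Gaussian measurements. The threshold depends on neither the weights nor the size of the submatrix. If the noise parameter is kept small but positive, the threshold for asymptotically exact recovery becomes $\max\{rn,\ rm,\ (r-1)(n+m)\}$, although the data are noiseless. For square matrices of rank one or two, the zero-noise limit therefore needs 50% more measurements. Both thresholds lie below the number of degrees of freedom of either single structure, and far above that of the joint structure.**

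## I. Introduction

Suppose that a matrix $X_0\in\mathbb R^{n\times m}$ has rank $r$ and vanishes outside a $k_1\times k_2$ submatrix. It has $r(k_1+k_2-r)$ degrees of freedom, which can be much smaller than both $k_1k_2$ and $r(n+m-r)$. A direct way to use both structures when recovering $X_0$ from $y=\mathcal A[X_0]\in\mathbb R^p$ is to solve

$$\min_X\ \|X\|_0+\mu\,\mathrm{rank}[X]\quad\text{s.t.}\quad\mathcal A[X]=y. \tag{1}$$

The convex relaxation of (1) needs, in order of magnitude, as many measurements as the better single structure [2]. Motivated by this limitation, Chen [1] proposed the nonconvex cost

$$y^T(\lambda I+A\Phi A^T)^{-1}y+\alpha\log\det(\lambda I+A\Gamma A^T)+\beta\log\det(\lambda I+A\bar\Psi A^T). \tag{2}$$

Here $A$ is the matrix of $\mathcal A$, $\Gamma$ is a diagonal covariance, $\bar\Psi=I_m\otimes\Psi$, and $\Phi^{-1}=\Gamma^{-1}+\bar\Psi^{-1}$.

The recovery statement [1, Theorem 2] concerns the limit $\lambda\to0$ and a solution with fewer than $p$ nonzero entries. For generic measurements, such an $X_0$ is already the unique sparsest solution. This raises a question: *how many measurements does (2) need when sparsity alone is not enough?*

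This paper answers the question, including the leading constant. As $\lambda\to0$, the global minimizers recover $X_0$ above, and fail below,

$$p_0=\max\{rn,\ r(m+n/2),\ (r-1)(n+m)\}. \tag{3}$$

Each term corresponds to a different kind of false solution: a matrix with $r$ nonzero columns, a rank-$r$ matrix on whose column space $\mathcal A$ is singular, and a dense matrix of rank $r-1$. The second kind wins only for exponentially small $\lambda$. For polynomially small $\lambda$, the threshold is

$$p_1=\max\{rn,\ rm,\ (r-1)(n+m)\}. \tag{4}$$

Section II reviews earlier work and the cost function. Section III states the results and gives deterministic bounds on the cost. Section IV establishes the required properties of Gaussian measurements. The theorems are proved in Section V, and Section VI concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and $x_i$ are the entries of $\mathrm{vec}[X]$. The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, and $\Pi_j(B)=\prod_{i\le j}\sigma_i(B)^2$. The set of $n\times t$ matrices with orthonormal columns is $\mathrm{St}(n,t)$. The columns of $A$ are $a_i$, and $A_{[T]}$ contains those indexed by $T$. For a matrix $Y$ with $n$ rows, $A_Y=A(I_m\otimes Y)$, so that $A_Y\mathrm{vec}[W]=\mathcal A[YW]$. A matrix $X$ is *feasible* if $\mathcal A[X]=y$.

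## II. Background

### A. Related Work on Measurement Bounds

Lower bounds for combinations of norms were proved by Oymak et al. [2] and developed in [6], [7]. They rely on convexity and do not apply to (2).

The nonconvex program of [2] for general rectangular matrices succeeds with $O(r(k_1+k_2)\log n)$ measurements, but it counts nonzero *rows and columns*. The guarantees in [8]–[10] also use row or column sparsity. Kümmerle and Maly [8] prove local convergence of a reweighted least squares method for that model, and point out that the entrywise method of [1] has no guarantee in the information-theoretically optimal regime. For the low-rank model alone, $r(n+m-r)+1$ generic measurements suffice [11].

The first penalty in (2) comes from sparse Bayesian learning (SBL) [3], [4], and the second from Bayesian affine rank minimization [5]. The analyses in [1], [5] count the eigenvalues that vanish as $\lambda\to0$. In the range studied here, that count can tie between $X_0$ and a continuum of feasible matrices, so the finite parts of the penalties must be compared globally.

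Two ideas below have clear precedents. The representation of SBL through weighted $\ell_1$ norms is due to Wipf and Nagarajan [12]. Subag [13] uses a second moment argument to find real solutions of large random polynomial systems on the sphere, and Lemma 5 uses an argument of this kind on Stiefel manifolds.

### B. The Cost Function in the Matrix Space

The first term of (2) equals $\min_x\{\lambda^{-1}\|y-Ax\|^2+x^T\Phi^{-1}x\}$, and the minimizing $x$ is the reconstruction used in [1]. Exchanging the minimizations gives the equivalent cost [1, Eq. (14)]

$$F_\lambda(X)=\lambda^{-1}\|y-\mathcal A[X]\|^2+\alpha g_\lambda(X)+\beta h_\lambda(X), \tag{5}$$

where

$$g_\lambda(X)=\inf_{\gamma>0}\Big\{\alpha^{-1}\sum_i x_i^2/\gamma_i+\log\det(\lambda I+A\Gamma A^T)\Big\},$$

$$h_\lambda(X)=\inf_{\Psi\succ0}\Big\{\beta^{-1}\mathrm{Tr}[X^T\Psi^{-1}X]+\log\det(\lambda I+A\bar\Psi A^T)\Big\}.$$

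Here $\gamma$ is the diagonal of $\Gamma$, and singular covariances are included as limits. Let $\mathcal M_\lambda$ be the set of global minimizers of $F_\lambda$. It is nonempty by Lemma 1.

## III. Measurement Thresholds for Nonseparable Regularization

### A. Signal Model and Main Results

Fix $r\ge1$, $\kappa\in(0,1)$, $\epsilon\in(0,1/r)$ and $\alpha,\beta>0$. Let $n\to\infty$, with $\kappa n\le m\le n/\kappa$ and $1\le p\le n/\kappa$. The entries of $A$ are independent $\mathcal N(0,1)$, and $y=\mathcal A[X_0]$. The deterministic matrix $X_0$ satisfies three conditions.

1. It has rank $r$, $\|X_0\|_F=1$ and $\sigma_r(X_0)\ge\kappa$.
2. It is supported on $S=S_1\times S_2$, where $k_i=|S_i|=o(n)$ and $k_1k_2/n\to\infty$.
3. All vectors $u$ in its column space and $v$ in its row space obey

$$\|u\|_1\ge\kappa\sqrt{k_1}\|u\|,\qquad\|v\|_1\ge\kappa\sqrt{k_2}\|v\|. \tag{6}$$

For these dimensions and small enough $\kappa$, the normalized product of Gaussian factors used in the experiments of [1] satisfies the conditions with probability tending to one.

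Put $k=\sqrt{k_1k_2}$, so that $\sqrt n\ll k\ll n$. Applying (6) to each row, and then to the leading left singular vector, gives

$$\kappa^3k\le\|X_0\|_1\le k. \tag{7}$$

In particular, $\|X_0\|_0\ge\kappa^6k^2\gg p$.

Below, "w.h.p." means with probability tending to one. The positive constants $c,C$ may change from line to line and depend only on the fixed parameters.

**Theorem 1 (zero-noise limit):** If $p\ge(1+\epsilon)p_0$, then w.h.p.

$$\lim_{\lambda\to0}\ \sup_{X\in\mathcal M_\lambda}\|X-X_0\|_F=0.$$

If $p\le(1-\epsilon)p_0$, then w.h.p. $\liminf_{\lambda\to0}\mathrm{dist}(X_0,\mathcal M_\lambda)>0$.

**Theorem 2 (small positive $\lambda$):** There is a constant $D$ such that the following hold simultaneously for all $\lambda\in[e^{-n},n^{-D}]$.

(a) If $p\ge(1+\epsilon)p_1$, then for each fixed $\rho>0$, w.h.p. every $X\in\mathcal M_\lambda$ satisfies $\|X-X_0\|_F\le\rho$.

(b) If $p\le(1-\epsilon)p_1$ and $|p-rm|\ge\epsilon rm$, then w.h.p. $\mathrm{dist}(X_0,\mathcal M_\lambda)\ge c$.

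**Theorem 3 (local minimizers):** There is a constant $\rho_0>0$ such that, if $p\ge(1+\epsilon)rm$, then w.h.p. the minimizers of $F_\lambda$ over $\|X-X_0\|_F\le\rho_0$ converge to $X_0$ as $\lambda\to0$.

Thus, between $rm$ and $p_0$, the true matrix is a limit of local minimizers but not of global ones. The same analysis locates the threshold of (1).

**Theorem 4:** If $p\ge(1+\epsilon)r\max\{n,m\}$, then w.h.p. $X_0$ is the unique solution of (1) with $\mu=k^2+1$. If $p\le r\max\{n,m\}$, then w.h.p. it solves (1) for no $\mu\ge0$.

TABLE I. Thresholds for $m=n$, in units of $n$

| Rank $r$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Degrees of freedom of the low-rank model | 2 | 4 | 6 | 8 | 10 |
| Cost (2), $\lambda\to0$ | 1.5 | 3 | 4.5 | 6 | 8 |
| Cost (2), $\lambda=n^{-D}$ | 1 | 2 | 4 | 6 | 8 |
| Problem (1), best weight | 1 | 2 | 3 | 4 | 5 |

### B. Analysis of the Cost Function

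For $M\in\mathbb R^{p\times p}$, define

$$G_M(X)=p^{-1/2}\sum_i|x_i|\,\|Ma_i\|,\qquad G(X)=\inf_{\det M=1}G_M(X).$$

Write $L=\log(1/\lambda)$ and

$$b_0=p-p\log(\alpha p),\qquad b_1=rm-rm\log(\beta m),\qquad\phi_j=-(p-j)L+j-j\log(\beta j).$$

**Lemma 1:** Suppose that $A$ has full row rank and no zero column. Let $1\le j\le p$.

(a) As $\lambda\downarrow0$, $g_\lambda(X)$ decreases to $b_0+2p\log G(X)$. If $\lambda\alpha p\le1$, then

$$g_\lambda(X)\le b_0+p+2p\log\max\{1,G_I(X)\}.$$

(b) For every index set $T$ of size $j$,

$$g_\lambda(X)\ge-(p-j)L+\log\Pi_j(A_{[T]})+\sum_{i\in T}\log(x_i^2/\alpha).$$

(c) One has $h_\lambda(X)\ge\phi_j+\log\Pi_j(A_X)$. If $\mathrm{rank}[A_X]\le j$, then

$$h_\lambda(X)\le\phi_j+j\,\mathrm{rank}[X]+j\log(\lambda\beta j+\|A_X\|^2).$$

(d) If $p\ge rm$ and $V\in\mathrm{St}(m,r)$, then

$$h_\lambda(X)+(p-rm)L\ge b_1+\log\Pi_{rm}(A_{XV}).$$

If $X$ has rank $r$, $V$ spans its row space and $\mathrm{rank}[A_X]=rm$, then the left side converges to the right side as $\lambda\to0$. In that case the right side equals $b_1+\log\Pi_{rm}(A_X)$.

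(e) $F_\lambda$ is continuous and coercive, and $G$ is lower semicontinuous.

*Proof:* For $\Sigma\succ0$,

$$\log\det\Sigma=\min_{u>0,\ \det M=1}\{u\,\mathrm{Tr}[M\Sigma M^T]-p\log u-p\}.$$

Minimizing first over $\gamma$ therefore gives

$$g_\lambda(X)=\inf_{u,M}\{2\sqrt{up/\alpha}\,G_M(X)+\lambda u\|M\|_F^2-p\log u-p\}.$$

The infimum over $\lambda$ commutes with this one, and at $\lambda=0$ the best $u$ is $\alpha p/G_M(X)^2$. The choice $M=I$, $u=\alpha p/\max\{1,G_I(X)\}^2$ gives the rest of (a).

For (b), discard the columns outside $T$. The determinant is then at least $\lambda^{p-j}\Pi_j(A_{[T]})\prod_{i\in T}\gamma_i$, and each $\gamma_i$ can be optimized separately.

For (c), let $t=\mathrm{Tr}[X^T\Psi^{-1}X]$. Then $\Psi\succeq XX^T/t$, so the objective defining $h_\lambda$ is at least

$$t/\beta-j\log t-(p-j)L+\log\Pi_j(A_X).$$

This is smallest at $t=\beta j$. The upper bound follows by letting $\Psi\downarrow XX^T/(\beta j)$.

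For (d), it can be assumed that $Y=XV$ has rank $r$. With $N=Y^T\Psi^{-1}Y$, one has $\Psi\succeq YN^{-1}Y^T$. The objective is therefore at least

$$\mathrm{Tr}[N]/\beta-m\log\det N-(p-rm)L+\log\Pi_{rm}(A_Y),$$

which is smallest at $N=\beta mI$. Letting $\Psi\downarrow XX^T/(\beta m)$ gives the matching limit.

For (e), coercivity follows from (b) with $j=1$ and from $h_\lambda\ge-pL$. When $\Sigma\succeq\lambda I$, the variational formula can be restricted to $uM^TM\preceq I/\lambda$. It then expresses $g_\lambda$ and $h_\lambda$ as infima of uniformly Lipschitz functions, namely weighted $\ell_1$ or nuclear norms plus constants. Finally, $G$ is homogeneous and nondecreasing in each $|x_i|$. Given $\eta>0$, every $X'$ close enough to $X$ satisfies $|x_i'|\ge(1-\eta)|x_i|$ for all $i$, and hence $G(X')\ge(1-\eta)G(X)$. ■

If $U$ contains the first $t$ left singular vectors of $X$, then $XX^T\succeq\sigma_t(X)^2UU^T$. Consequently,

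$$A_XA_X^T\succeq\sigma_t(X)^2A_UA_U^T. \tag{8}$$

## IV. Properties of Gaussian Measurements

### A. Uniform Bounds

The following facts are standard [14], [15].

- The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
- The expected supremum of $\|\mathcal A[Z]\|$ over $\|Z\|_F=1$, $\mathrm{rank}[Z]\le t$ is at most $\sqrt p+\sqrt t(\sqrt n+\sqrt m)$.
- A 1-Lipschitz function of $A$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

Hence, w.h.p.,

$$\|A\|\le Cn,\qquad\|A_{[S]}\|\le2k,\qquad\|\mathcal A[Z]\|\le C\sqrt n\|Z\|_F\ \text{ whenever }\mathrm{rank}[Z]\le4r. \tag{9}$$

The last bound also gives $\|A_Y\|\le C\sqrt n\|Y\|$ whenever $\mathrm{rank}[Y]\le4r$.

Let $U_0,V_0$ contain the $r$ left and right singular vectors of $X_0$. By considering principal angles, every $U\in\mathrm{St}(n,r)$ can be rotated within its span so that

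$$\|U-U_0\|\le(\sqrt2/\kappa)\,\|(I-UU^T)X_0\|_F. \tag{10}$$

The analogous bound holds for row spaces.

The next lemma compares all the norms $G_M$ with the $\ell_1$ norm at once. Let $w(M)=p^{-1/2}\mathbb E\|M\xi\|$, where $\xi\sim\mathcal N(0,I_p)$. Jensen's inequality gives $w(I)\le1$ and $w(M)\ge\sqrt{2/(\pi p)}\,\|M\|_F$. Thus $w(M)\ge1/2$ when $\det M=1$.

**Lemma 2:** Fix signs $\omega_i\in\{\pm1\}$. W.h.p., for all $M$ and all $Z$ of rank at most $2r$,

$$\Big|\sum_i\omega_i|z_i|\big(p^{-1/2}\|Ma_i\|-w(M)\big)\Big|\le C\sqrt n\,w(M)\|Z\|_F.$$

*Proof:* Consider the supremum of

$$\Big|\sum_i\omega_i|z_i|\big(|\langle v,a_i\rangle|-\sqrt{2/\pi}\,\|v\|\big)\Big|$$

over $\|v\|=\|Z\|_F=1$ and $\mathrm{rank}[Z]\le2r$. Symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12] bound its mean by $4\,\mathbb E\sup_Z\|\mathcal A[Z]\|\le C\sqrt n$. It is 1-Lipschitz in $A$, so it is at most $C\sqrt n$ w.h.p. Extend this bound by homogeneity, set $v=M^T\xi$, and average over $\xi$ using $\mathbb E|\langle\xi,Ma_i\rangle|=\sqrt{2/\pi}\|Ma_i\|$. ■

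For a matrix $E$ of arbitrary rank supported on $T$, the Cauchy–Schwarz inequality gives

$$G_M(E)\le2w(M)\|A_{[T]}\|\,\|E\|_F. \tag{11}$$

**Definition 1:** A deterministic set of matrix tuples *has $d$ parameters* if it lies within Frobenius distance $o(1)$ of a union of $e^{o(n)}$ images of the unit ball of $\mathbb R^d$ under $O(1)$-Lipschitz maps.

**Lemma 3:** Fix $\ell$. Let $\mathcal T$ be a set of tuples $(H_1,\dots,H_\ell)$ of matrices of rank at most $2r$, whose Gram matrices are at least $cI_\ell$. If $\mathcal T$ has $d\le\ell p-cn$ parameters, then w.h.p. $\sum_a\|\mathcal A[H_a]\|^2\ge c'n$ on $\mathcal T$, for a constant $c'>0$.

*Proof:* For fixed small $\eta$, the set contains an $\eta$-net of size $(C/\eta)^de^{o(n)}$. If some tuple has $\sum_a\|\mathcal A[H_a]\|^2\le\eta^2n$, then by (9) the sum is at most $C\eta^2n$ at some net point. At each net point the measurements form a Gaussian vector in $\mathbb R^{\ell p}$ with covariance at least $cI$. The probability of such a small norm is thus at most $(C\eta)^{\ell p}$. The union bound is $C^n\eta^{cn}e^{o(n)}$, which tends to zero for small $\eta$. ■

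**Lemma 4:** Let $p\ge(1+\epsilon)rm$. Each of the following holds w.h.p.

(a) There are a constant $\ell$ and an integer $j_1\ge rm+cn$ such that $\sigma_{rm-\ell}(A_U)\ge c\sqrt n$ for all $U\in\mathrm{St}(n,r)$, and $\sigma_{j_1}(A_U)\ge c\sqrt n$ for all $U\in\mathrm{St}(n,r+1)$.

(b) If $p\ge(1+\epsilon)r(m+n/2)$, then $\sigma_{rm}([A_U,y])\ge c\sqrt n$ for all $U\in\mathrm{St}(n,r)$.

(c) If $p\ge(1+\epsilon)(r-1)(n+m)$, then $\|\mathcal A[Z]-y\|\ge c\sqrt n$ whenever $\mathrm{rank}[Z]<r$.

(d) Fix $K$. One has $\|\mathcal A[H]\|\ge c_K\sqrt n\|H\|_F$ for all $H=Z-X_0$ satisfying

$$\mathrm{rank}[Z]\le r,\qquad\|H\|_1\le Kk\|H\|_F,\qquad\|H\|_F\le\kappa^2/3.$$

If also $p\ge(1+\epsilon)rn$, the last restriction can be removed.

(e) Fix $\eta\in(0,1)$ and let $j_0=\lfloor(1-\eta)p\rfloor$. Then $\sigma_{j_0+1}([A_{[T]},y])\ge n^{-C_\eta}$ for all $T$ of size $j_0$.

*Proof:* (a) Let $t\in\{r,r+1\}$, and let $m'\le m$ satisfy $tm'\le(1+\epsilon/2)rm$. Consider the tuples $(UW_a)_{a\le\ell}$, where $U\in\mathrm{St}(n,t)$ and the $W_a$ are Frobenius-orthonormal and supported on the first $m'$ columns. They have $tn+\ell tm'$ parameters, which is at most $\ell p-n$ for a large constant $\ell$.

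Lemma 3, applied to the last $\ell$ right singular vectors of the corresponding submatrix of $A_U$, gives $\sigma_{tm'-\ell+1}(A_U)\ge c\sqrt n$. Take $m'=m$ for $t=r$, and $m'=\lfloor(1+\epsilon/2)rm/(r+1)\rfloor$ for $t=r+1$.

(b) W.h.p. $\sigma_{rm}(A_{U_0})\ge c\sqrt n$. By (9) and (10), the claim follows when $\|(I-UU^T)X_0\|_F\le\eta_0$, for a small constant $\eta_0$.

For the remaining $U$, consider the pairs $(UW_a+s_aX_0)_{a=1,2}$ with $(W_1,s_1)$ and $(W_2,s_2)$ orthonormal. Their Gram matrices are bounded below, since

$$\|UW+sX_0\|_F\ge\max\{\eta_0|s|,\ \|W\|_F-|s|\}.$$

They have $rn+2(rm+1)\le2p-cn$ parameters. Lemma 3 now bounds the second smallest singular value of $[A_U,y]$, as claimed.

(c) The matrices $Z-sX_0$ with $\mathrm{rank}[Z]<r$ and $\|Z\|_F^2+s^2=1$ have $(r-1)(n+m)+1$ parameters. Their norms are at least $\max\{\kappa|s|,\|Z\|_F-|s|\}\ge c$. Apply Lemma 3 and rescale.

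(d) Constants in this part may depend on $K$. By Lemma 3, it suffices to count the parameters of $H/\|H\|_F$.

First let $0<\|H\|_F\le\kappa^2/3$. Then $Z$ has rank $r$, and by (10) its column and row spaces have orthonormal bases within $\kappa/2$ of $U_0$ and $V_0$. Restricting vectors to $S_1$ and $S_2$ shows that these spaces satisfy (6) with $\kappa/2$. The rows of $H$ outside $S_1$ are rows of $Z$, so

$$\sum_i\|H_{i:}\|\le(1+2K/\kappa)\sqrt{k_1}\,\|H\|_F.$$

Deleting all but the $\lceil\sqrt{k_1n}\rceil$ largest rows therefore changes $H$ by $O((k_1/n)^{1/4})\|H\|_F$. The same argument applies to columns. Thus $H/\|H\|_F$ is within $o(1)$ of a matrix of rank at most $2r$ supported on an $o(n)\times o(n)$ submatrix. This set has $o(n)$ parameters.

Next let $\|H\|_F>\kappa^2/3$, and put $\theta=k/n\to0$. Write $H/\|H\|_F=PQ^T-sX_0$, where $P,Q$ have $r$ columns and

$$s,\ \|P\|_F,\ \|Q\|_F\le C,\qquad\|PQ^T\|_1\le C\theta n.$$

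Form $P',Q'$ by setting the $\lceil\sqrt\theta\,n\rceil$ largest rows of each factor to zero. Every nonzero entry of $P'Q'^T$ is an entry of $PQ^T$ and has magnitude at most $C/(\sqrt\theta\,n)$. Hence $\|P'Q'^T\|_F^2\le C\sqrt\theta$.

Multiply both factors by the same orthogonal matrix so that $P'$ has orthogonal columns. Then

$$\sum_{a=1}^r\|P'_{:a}\|^2\|Q'_{:a}\|^2\le C\sqrt\theta.$$

For each $a$, one of $P_{:a}$ and $Q_{:a}$ is therefore within $C\theta^{1/8}$ of an $o(n)$-sparse vector. The set has $r\max\{n,m\}+o(n)\le p-cn$ parameters.

(e) The entries of $X_0$ in $T$ have $\ell_1$ norm at most $\sqrt p=o(k)$. By (7), those outside $T$ have Euclidean norm at least $\kappa^3/2$. So for every unit vector $v$, the vector $[A_{[T]},y]v$ has independent Gaussian entries of variance at least $c$. Its norm is at most $C\tau$ with probability at most $(C\tau)^p$.

Use (9), a $(\tau/n)$-net of the sphere, and a union bound over $T$. The probability that some smallest singular value is below $\tau$ is at most $o(1)+n^{Cp}\tau^{\eta p-1}$. Take $\tau=n^{-C_\eta}$ with $C_\eta$ large. ■

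### B. Existence of False Solutions

A parameter count does not by itself produce *real* solutions. The next lemma supplies them.

**Lemma 5:** Fix integers $t,\ell\ge1$, and let $p\le(1-\epsilon)t(m+n/\ell)$. W.h.p. there is a feasible $X$ with

$$\mathrm{rank}[X]\le t,\qquad\|X\|_F\le n,\qquad\mathrm{rank}[A_X]\le tm-\ell+1.$$

*Proof:* Restrict $\mathcal A$ to matrices supported on the $n'=n-k_1$ rows outside $S_1$. This restriction is independent of $y$. Given $y$, its component $\zeta$ along $y$ and its component $\mathcal B$ orthogonal to $y$ are independent standard Gaussian maps with $1$ and $p-1$ rows.

For $U\in\mathrm{St}(n',t)$ and $V=[V_1,\dots,V_\ell]\in\mathrm{St}(m,\ell t)$, the matrices $H_a=UV_a^T/\sqrt t$ are orthonormal. It suffices to find $(U,V)$ with $\mathcal B[H_a]=0$ for all $a$. Indeed, choose such a pair measurably as a function of $\mathcal B$. Then $\zeta[H_1]$ is standard normal, so $X=\|y\|H_1/\zeta[H_1]$ is feasible and has norm at most $n$ w.h.p. The span of the $H_a$ meets $\ker\mathcal A$ in dimension at least $\ell-1$, which gives the bound on $\mathrm{rank}[A_X]$.

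Let $(U,V)$ and $(U',V')$ be independent and uniformly distributed. Put

$$R=U^TU',\qquad W=V^TV',\qquad Q_{ab}=\langle H_a,H'_b\rangle=\langle R,W_{ab}\rangle/t,$$

where $W_{ab}=V_a^TV_b'$. For a square contraction $B$, write

$$\Delta(B)=\det(I-BB^T)=\det\begin{pmatrix}I&B\\B^T&I\end{pmatrix}.$$

Let $N_s$ be the measure of the set of $(U,V)$ with $\sum_a\|\mathcal B[H_a]\|^2\le s^2$. Bounding the Gaussian densities at one and at two points gives

$$\mathbb P(N_s>0)\ge\frac{(\mathbb EN_s)^2}{\mathbb EN_s^2}\ge\frac{e^{-s^2}}{\mathbb EY},\qquad Y=\Delta(Q)^{-(p-1)/2}.$$

Let $s\to0$. By compactness, an exact solution exists with probability at least $1/\mathbb EY$. It remains to prove that $\mathbb EY\to1$.

The main step is the pair of inequalities

$$\Delta(Q)^{t/\ell}\ge\Delta(R),\qquad\Delta(Q)^t\ge\Delta(W). \tag{12}$$

For unit vectors $u,v\in\mathbb R^\ell$, the matrix $\sum_{a,b}u_av_bW_{ab}$ is a $t\times t$ contraction. Hence $\|Q\|^2\le\|R\|_F^2/t$, and the arithmetic–geometric mean inequality gives

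$$\Delta(Q)\ge(1-\|R\|_F^2/t)^\ell\ge\Delta(R)^{\ell/t}.$$

For the second inequality, let $\widetilde W=W(I_\ell\otimes R^T)$. Let $\widetilde W^{(i)}$ be the $\ell\times\ell$ matrix formed by the $(i,i)$ entries of its blocks. The average of these $t$ matrices is $Q$. Since $R$ is a contraction, Fischer's inequality and the concavity of $\log\det$ yield

$$\Delta(W)\le\Delta(\widetilde W)\le\prod_{i=1}^t\Delta(\widetilde W^{(i)})\le\Delta(Q)^t.$$

Put $\vartheta=1-\epsilon/3$. For large $n$, one has $p\le\vartheta^2t(m+n'/\ell)$, so (12) implies

$$Y^{1/\vartheta}\le\Delta(W)^{-\vartheta m/2}\,\Delta(R)^{-\vartheta n'/2}.$$

For independent uniform $O,O'\in\mathrm{St}(N,b)$, the variable $\Delta(O^TO')$ has Wilks' distribution [16]. It is a product of independent $\mathrm{Beta}((N-b-i+1)/2,\,b/2)$ variables, $1\le i\le b$. By the formula for beta moments, its moment of order $-\vartheta N/2$ tends to $(1-\vartheta)^{-b^2/2}$ as $N\to\infty$.

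As $R$ and $W$ are independent, $\mathbb EY^{1/\vartheta}$ is bounded, and so $Y$ is uniformly integrable. Finally,

$$\mathbb E\|Q\|_F^2\le\mathbb E\|R\|_F^2\;\mathbb E\|W\|_F^2=O(n^{-2}).$$

Since $p=O(n)$, this gives $Y\to1$ in probability. Therefore $\mathbb EY\to1$. ■

## V. Recovery Analysis

From now on, $\lambda\le n^{-2}$ and the applicable events of Section IV are assumed. Note that $\phi_j+j\log n=-(p-j)L+O(n)$ for $1\le j\le p$.

### A. Failure Below the Thresholds

Let $X$ have rank at most $r+1$, with $\|X\|_F\le R$ for some $R\ge1$, and $\mathrm{rank}[A_X]\le j\le p$. Lemmas 1 and 2 and (9) give

$$g_\lambda(X)\le b_0+2p\log(\|X\|_1+\sqrt nR)+Cp,\qquad h_\lambda(X)\le\phi_j+j\log(nR^2)+Cp. \tag{13}$$

**Lemma 6:** Let $q=\min\{p,rm\}$. W.h.p. there is a radius $\rho>0$ such that, for all $\lambda$ and all $X$ with $\|X-X_0\|_F\le\rho$,

$$g_\lambda(X)\ge b_0+2p\log k-Cp,\qquad h_\lambda(X)\ge\phi_q+q\log n-Cp. \tag{14}$$

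The radius may depend on $A$, but it can be taken to be a constant if $|p-rm|\ge\epsilon rm$.

*Proof:* Discard the entries outside $S$. Then (7), (11) and Lemma 2 give

$$G_M(X)\ge w(M)(\kappa^3k-C\sqrt n-4k\rho).$$

Hence $G(X)\ge ck$ when $\rho\le\kappa^3/8$, and Lemma 1(a) proves the first bound. By Lemma 1(c), the second follows from $\Pi_q(A_X)\ge(cn)^q$.

If $|p-rm|\ge\epsilon rm$, then $\sigma_q(A_{U_0})\ge c\sqrt n$ w.h.p. For a small constant $\rho$,

$$\sigma_q(A_X)\ge\sigma_q(A_{XV_0})\ge\kappa\,\sigma_q(A_{U_0})-C\sqrt n\,\rho\ge c\sqrt n.$$

Otherwise $q\ge cn$. By the Bartlett decomposition [16], $\Pi_q(A_{U_0})$ is a product of independent $\chi_i^2$ variables, $b-q<i\le b$, where $b=\max\{p,rm\}$. One has $\mathbb E(\chi_i^2/i)^{-1/4}\le C$ and $b!/(b-q)!\ge(b/e)^q$. Markov's inequality thus gives $\Pi_q(A_{U_0})\ge(cn)^q$ w.h.p. Now use (8) and the continuity of $\Pi_q(A_X)$ at $X_0$. ■

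*Proof of the negative parts of Theorems 1 and 2:* In each range of $p$, a feasible matrix is exhibited whose cost is below that of every point in the ball of Lemma 6.

*1) Few rows or columns.* If $p\le rm$, let $T$ consist of $r+1$ full rows. If $rm<p\le(1-\epsilon)rn$, let $T$ consist of $r$ full columns. In both cases $\sigma_p(A_{[T]})\ge c\sqrt n$ w.h.p. The least-norm feasible matrix supported on $T$ satisfies

$$\|X\|_F\le C,\qquad\|X\|_1\le C\sqrt n,\qquad\mathrm{rank}[A_X]\le q.$$

By (13) and (14), its cost is lower by at least $2\alpha p\log(k/\sqrt n)-Cp>0$.

*2) Smaller rank.* If $rm<p\le(1-\epsilon)(r-1)(n+m)$, apply Lemma 5 with $(t,\ell)=(r-1,1)$. Using (13) with $j=(r-1)m$ and $R=n$, the cost is lower by at least $\beta mL-Cn\log n$. This is positive for $\lambda\le n^{-D}$ when $D$ is large.

*3) A singular column space.* If $rm<p\le(1-\epsilon)r(m+n/2)$, apply Lemma 5 with $(t,\ell)=(r,2)$. Now $j=rm-1$, and the cost is lower by at least $\beta L-Cn\log n$. This is positive for all sufficiently small $\lambda$.

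The three cases cover $p\le(1-\epsilon)p_0$. The first two cover $p\le(1-\epsilon)p_1$. ■

### B. Localization of the Global Minimizers

**Lemma 7:** There is a constant $D$ with the following property. Suppose that $\lambda\le n^{-D}$ and either

(i) $p\ge(1+\epsilon)p_1$ and $\lambda\ge e^{-n}$, or

(ii) $p\ge(1+\epsilon)p_0$.

Then for each fixed $\rho>0$, w.h.p. and simultaneously for all such $\lambda$, the inequality $F_\lambda(X)\le F_\lambda(X_0)$ implies $\|X-X_0\|_F\le\rho$.

*Proof:* By (13),

$$g_\lambda(X_0)\le b_0+2p\log k+Cn,\qquad h_\lambda(X_0)\le-(p-rm)L+Cn. \tag{15}$$

Take $j_1$ from Lemma 4(a). Choose $\eta$ in Lemma 4(e) so small that

$$\beta(j_1-rm)-\alpha(p-j_0)\ge cn,$$

and put $\tau=n^{-C_\eta}$. Suppose that $F_\lambda(X)\le F_\lambda(X_0)$. Since $g_\lambda,h_\lambda\ge-pL$, one has $\|\mathcal A[X]-y\|^2\le C\lambda nL$. For large $D$, the residual is therefore at most $\tau/2$.

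*Step 1: $X$ is close to rank $r$.* Let $T$ index the $j_0$ entries of $X$ of largest magnitude. Lemma 4(e) gives $\|A_{[T]}x_T-y\|\ge\tau$, and so $\|A_{[T^c]}x_{T^c}\|\ge\tau/2$. By (9), every entry in $T$ has magnitude at least $c\tau/n^2$. Lemma 1(b) yields

$$g_\lambda(X)\ge-(p-j_0)L-Cn\log n.$$

If $\sigma_{r+1}(X)\ge n^{-3}$, then (8) and Lemmas 1(c) and 4(a) give $h_\lambda(X)\ge-(p-j_1)L-Cn\log n$. In that case

$$F_\lambda(X)-F_\lambda(X_0)\ge cnL-Cn\log n>0$$

for large $D$, which is a contradiction. Thus $X=Z+E$, where $Z$ is a best approximation of rank at most $r$ and $\|E\|_F\le n^{-5/2}$. By (9), $\|\mathcal A[Z]-y\|\le1$.

*Step 2: the rank penalty saves at most $O(n)$.* Apply Lemma 4(c) to the best rank-$(r-1)$ approximation of $Z$. Together with (9), this gives $\sigma_r(X)\ge c$. Let $U$ contain the first $r$ left singular vectors of $X$. The claim is that

$$h_\lambda(X)\ge-(p-rm)L-Cn. \tag{16}$$

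In case (i), use (8), Lemma 4(a), and Lemma 1(c) with $j=rm-\ell$. The additional loss is $\ell L\le\ell n$, so (16) holds.

In case (ii), Lemma 4(b), interlacing and (8) give $\sigma_{rm-1}(A_X)\ge c\sqrt n$. Moreover, $\mathcal A[X]=A_X\mathrm{vec}[I_m]$ implies $A_XA_X^T\succeq m^{-1}\mathcal A[X]\mathcal A[X]^T$. Averaging this with (8) gives

$$\sigma_{rm}(A_X)\ge cm^{-1/2}\sigma_{rm}([A_U,\mathcal A[X]])\ge c.$$

Lemma 1(c) with $j=rm$ now proves (16).

*Step 3: the sparse penalty locates $X$.* By (15) and (16), $g_\lambda(X)\le b_0+2p\log k+Cn$. Since $p\ge cn$, Lemma 1(a) gives $G(X)\le Ck$. On the other hand, Lemma 2 and (11) give

$$G_M(X)\ge w(M)\big(\|Z\|_1-C\sqrt n\|Z\|_F-1\big)$$

for every $M$. It follows that $H=Z-X_0$ satisfies $\|H\|_1\le Ck(1+\|H\|_F)$.

If $\|H\|_F\ge\rho/2$, then Lemma 4(d) with $K=C(1+2/\rho)$ contradicts $\|\mathcal A[H]\|\le1$. Hence $\|X-X_0\|_F\le\rho/2+n^{-5/2}\le\rho$. ■

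Case (i) proves Theorem 2(a).

### C. Exact Recovery

*Proof of Theorem 3:* Choose a constant $\rho_0\le\kappa^2/3$ for which Lemma 6 applies. It is decreased once more below. Fix $A$ in the events established above, and define

$$\widetilde F_\lambda=F_\lambda+\beta(p-rm)L-\alpha b_0-\beta b_1,\qquad\mathcal E(X)=2\alpha p\log G(X)+\beta\log\Pi_{rm}(A_X).$$

By Lemma 1, $\widetilde F_\lambda(X_0)\to\mathcal E(X_0)$, which is finite.

Let $X_*$ be a limit of minimizers over the ball along a sequence $\lambda\to0$. By (14), the penalty part of $\widetilde F_\lambda$ is bounded below on the ball, so $X_*$ is feasible. Its rank is at least $r$ because $\rho_0<\kappa$. A larger rank would give $\Pi_{rm+1}(A_{X_*})>0$ by Lemma 4(a), and Lemma 1(c) would then force $\widetilde F_\lambda\to\infty$ along the sequence. Thus $X_*$ has rank $r$. Lemma 1(a), (d) and (e), with $V$ spanning the row space of $X_*$, imply

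$$\mathcal E(X_*)\le\mathcal E(X_0). \tag{17}$$

Suppose that $H=X_*-X_0$ has Frobenius norm $\delta>0$. One has $\|A_H\|\le C\sqrt n\,\delta$ and $\sigma_{rm}(A_{X_0})\ge c\sqrt n$. For small $\rho_0$, Weyl's inequality therefore gives

$$\log\Pi_{rm}(A_{X_*})\ge\log\Pi_{rm}(A_{X_0})-Cn\delta.$$

Let $K>3$ be a constant. Since $\mathcal A[H]=0$, Lemma 4(d) implies $\|H\|_1>Kk\delta$. Set $\omega_i=-1$ on $S$ and $\omega_i=1$ elsewhere. Writing $H_i$ for the entries of $H$,

$$|x_{*,i}|\ge|x_{0,i}|+\omega_i|H_i|,\qquad\sum_i\omega_i|H_i|\ge(K-2)k\delta.$$

By Lemma 2, $G_M(X_*)\ge G_M(X_0)+w(M)(K-3)k\delta$ for all $M$. The same lemma gives $G(X_0)\le G_I(X_0)\le2k$. Hence $G(X_*)/G(X_0)\ge1+(K-3)\delta/4$. Using $\log(1+a\delta)\ge\delta\log(1+a)$ for $\delta\le1$,

$$\mathcal E(X_*)-\mathcal E(X_0)\ge\delta\Big(2\alpha p\log\frac{K+1}{4}-Cn\Big).$$

Here $C$ does not depend on $K$, and $p\ge cn$. For a large constant $K$, this contradicts (17). Therefore $X_*=X_0$. ■

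*Proof of the positive part of Theorem 1:* By Lemma 7(ii), all global minimizers with $\lambda\le n^{-D}$ lie within $\rho_0$ of $X_0$. They are then minimizers over that ball, and Theorem 3 applies. ■

*Proof of Theorem 4:* Let $\mu=k^2+1$. The cost of $X_0$ is at most $k^2+r\mu<(r+1)\mu$, so no matrix of larger rank is optimal. If $Z\ne X_0$ is feasible and has rank at most $r$, Lemma 4(d) and the Cauchy–Schwarz inequality give $\|Z-X_0\|_0>K^2k^2$. With $K^2=2r+2$, this implies $\|Z\|_0>(2r+1)k^2\ge k^2+r\mu$. So $X_0$ is the unique solution.

If $p\le r\max\{n,m\}$, choose $p$ positions inside $r$ rows or inside $r$ columns. The corresponding submatrix of $A$ is almost surely invertible. It yields a feasible matrix of rank at most $r$ with at most $p<\|X_0\|_0$ nonzero entries. ■

## VI. Conclusion

The number of Gaussian measurements needed by the nonseparable cost (2) has been determined for fixed rank, in the range where sparsity alone cannot identify the matrix. Relative to the low-rank count $r(n+m)$, the zero-noise limit saves a positive fraction, but never more than one third. A small positive $\lambda$ can save up to one half, and for square matrices of rank at most two it matches the threshold of the combinatorial problem (1). Neither reaches the order $r(k_1+k_2)$ of the joint model.

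These results concern minimizers of the cost, and they do not show that the iteration of [1] finds them. Growing rank, values $\lambda>n^{-D}$, and the window $p\approx rm$ in Theorem 2(b) are not covered.
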